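# A Short Proof of the Subexponential Bound for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matoušek, Sharir and Welzl showed that the lexicographically smallest nonnegative point satisfying $n$ linear inequalities in $d$ variables can be found with an expected number of

$$\min\{O(d^2 2^d n),\ e^{2\sqrt{d\ln^+(n/\sqrt d)}+O(\sqrt d+\ln n)}\}$$

arithmetic operations, where $\ln^+x=\max\{0,\ln x\}$. We give a short, self-contained proof. We insert into their algorithm one loop, governed by an integer $q\ge1$, and deduce from Pascal's identity that the expected number of violation tests and pivots is at most

$$(q+2)\Big(1+\frac1q\Big)^d\binom{n+q}{q}.$$

The two terms of the minimum come from two choices of $q$. The same count holds for basis-regular LP-type problems, given an initial basis of full size. A separate short argument recovers both terms of the minimum for the unmodified algorithm.

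KEYWORDS: linear programming, randomized algorithms, simplex method, LP-type problems.

## 1 Introduction

In 1992, Kalai [Kal] and Matoušek, Sharir and Welzl [MSW] proved that linear programs can be solved with a subexponential expected number of arithmetic operations. Each operation on real numbers has unit cost, the input is arbitrary, and the expectation refers to the random choices of the algorithm. For $n$ inequalities in $d$ nonnegative variables, the bound of [MSW] is

$$\min\{O(d^2 2^d n),\ e^{2\sqrt{d\ln^+(n/\sqrt d)}+O(\sqrt d+\ln n)}\}. \tag{1.1}$$

Their algorithm, which first appeared in [ShW], is a few lines long. It discards a random constraint outside the current basis, solves what remains, and pivots and starts again if the discarded constraint is violated. Most of the proof goes into the resulting recurrence. A generating function and a contour integral lead to a product, whose factors are then estimated in two different ranges.

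In this paper we prove (1.1), including the constant 2 in the exponent, by changing the algorithm so that this work disappears. We allow $q$ further candidates for the discarded constraint, and find them by pivoting arbitrarily. The number of these extra pivots is bounded by counting subsets. The new recurrence is satisfied exactly by a power times a binomial coefficient, so it is solved by one application of Pascal's identity. Taking $q=1$ gives the first term of (1.1), and optimizing $q$ gives the second.

Several ingredients are borrowed. We measure progress by the *hidden dimension* of [ShW, MSW], and Lemma 2 below is their argument. Enlarging the set of candidates is an idea of Kalai [Kal], Gärtner [Gär1], and Hansen and Zwick [HaZ1], whose algorithms are the closest to ours. To our knowledge, drawing the index of a candidate before the candidate is known also goes back to [HaZ1]. Those authors collect candidates recursively. This gives better bounds in some ranges of $n$ and $d$, but makes both the algorithms and the recurrences more involved (see the account in [HaZ2]). Our contribution is the observation that a fixed number of extra candidates can be collected by brute force, and that doing so makes the recurrence elementary.

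Short analyses are known for combinatorial cubes, where the recurrence has a single variable [Gär2, HaZ2]. Zwick [Zwi] treats non-binary cubes by an induction guided by a differential equation. These results need a product structure that general linear programs lack. Finally, Li, Tang and Fang [LTF] report and improve a strongly polynomial algorithm for linear programming, announced by OpenAI in 2026. That work gives far better bounds for large $d$ by far longer arguments, and we do not use it.

Section 2 recalls the pivot step, Section 3 presents the algorithm and its recurrence, and Section 4 completes the proof of (1.1). Section 5, which is not needed for that proof, treats LP-type problems and the unmodified algorithm.

## 2 Notation and Basics

Let $n,d\ge1$. The set $H$ consists of the $n$ given constraints together with the set $H_+$ of the $d$ constraints $x_i\ge0$. Repeated constraints count separately, so $|H|=n+d$. We write $h\in H$ as $a_h\cdot x\ge b_h$, and we compare vectors lexicographically. We assume neither feasibility nor general position.

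Let $B\subseteq H$ consist of $d$ constraints with linearly independent normals. Let $v_B$ be the point where all of them are tight. Let $(u_g)_{g\in B}$ be the dual vectors, so that for $f,g\in B$ the product $a_f\cdot u_g$ is $1$ if $f=g$ and $0$ otherwise. Every point $x$ satisfies

$$x=v_B+\sum_{g\in B}(a_g\cdot x-b_g)\,u_g. \tag{2.1}$$

We call $B$ a *basis*, and $v_B$ its *value*, if all $u_g$ are lexicographically positive. For example, $H_+$ is a basis. The vectors $v_B$ and $u_g$ are stored with $B$.

A basis $B$ *violates* $h$ if $a_h\cdot v_B<b_h$. It *solves* $G\subseteq H$ if $B\subseteq G$ and $B$ violates no constraint of $G$. The following lemma describes the standard lexicographic dual simplex step.

**Lemma 1** *Let $B$ be a basis.*

(i) *If $B$ solves $G$, then $v_B$ is the smallest point satisfying $G$, and no basis contained in $G$ has a larger value.*

(ii) *If $B$ violates $h$, then with $O(d^2)$ operations we can either find a basis $B'\subseteq B\cup\{h\}$ with $v_{B'}>v_B$, or establish that $H$ is infeasible.*

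**Proof.** By (2.1), the value of any basis is the smallest point satisfying that basis. This gives both claims of (i), since $v_B$ satisfies all of $G$.

For (ii), put $\alpha_g=a_h\cdot u_g$. If all $\alpha_g\le0$, then (2.1) gives $a_h\cdot x\le a_h\cdot v_B<b_h$ for every $x$ satisfying $B$, so $H$ is infeasible. Otherwise choose $g$ with $\alpha_g>0$ and $u_g/\alpha_g$ smallest, and obtain $B'$ by replacing $g$ with $h$. Its dual vectors and its point are

$$u'_h=\frac{u_g}{\alpha_g},\qquad u'_f=u_f-\alpha_fu'_h\quad(f\in B-\{g\}),\qquad v_{B'}=v_B+(b_h-a_h\cdot v_B)\,u'_h .$$

We have $u'_h>0$, and hence $v_{B'}>v_B$. The nonzero vector $u'_f$ is positive as well. This is clear if $\alpha_f\le0$, and it follows from the choice of $g$ if $\alpha_f>0$. □

We denote the operation in (ii) by `pivot`$(B,h)$. If it detects infeasibility, the whole computation stops. Pivots and violation tests are our *primitive operations*. Each takes $O(d^2)$ arithmetic operations.

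## 3 The Algorithm

Fix an integer $q\ge1$. The following procedure receives a set $G\subseteq H$ of $d+m$ constraints and a basis $C\subseteq G$, and returns a basis that solves $G$. The initial call is `SOLVE_q`$(H,H_+)$, with $m=n$.

```
function procedure SOLVE_q(G, C);
    if G = C then return C;
    L := a list of the m constraints of G − C;
    choose r uniformly at random from {1, ..., m + q};
    while |L| < r do
        if C solves G then return C;
        C := pivot(C, first violated constraint of G − C);
        append to L the constraint that left C, unless it is already in L;
    h := L[r];
    B := SOLVE_q(G − {h}, C);
    if B violates h then return SOLVE_q(G, pivot(B, h))
    else return B;
```

The first recursive call is legitimate because $h\notin C$: either the loop was skipped, or $h$ left in its last pivot. The computation ends, since every pivot raises the value, the first call shrinks $G$, and the second call keeps $G$ and starts from a larger value. By induction, any returned basis solves $G$. Thus, by Lemma 1, the initial call finds the required point or correctly reports infeasibility.

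For the analysis, let $w(G)$ be the largest value of a basis contained in $G$, or $-\infty$ if there is none. A constraint $g$ is *enforced* in $(G,C)$ if

$$w(G-\{g\})<v_C .$$

An enforced constraint lies in $C$, since otherwise $C\subseteq G-\{g\}$. The *hidden dimension* of $(G,C)$ is $d$ minus the number of enforced constraints. It lies between $0$ and $d$.

Consider a call with $m\ge1$. The number $r$ affects only when the loop is cut off. So if $h$ is selected, it is the $r$th entry of one fixed list, namely the list built when $r=m+q$. Each entry of this list is therefore selected with probability $1/(m+q)$. Name the entries $h_1,h_2,\dots$ so that

$$w(G-\{h_1\})\le w(G-\{h_2\})\le\cdots .$$

**Lemma 2** *Suppose that the call has hidden dimension at most $k$. Then so does its first recursive call. If $h=h_j$ and the second recursive call is made, that call has hidden dimension at most $k-j$; in particular, $j\le k$.*

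**Proof.** Let $(G,C)$ be the original arguments, and let $(G',C')$ be those of either recursive call. Since $G'\subseteq G$ and $v_{C'}\ge v_C$, enforced constraints stay enforced.

No $h_i$ is enforced in $(G,C)$, because each is missing from some basis in $G$ of value at least $v_C$. But $h_1,\dots,h_j$ are enforced in the second call, because by Lemma 1

$$w(G-\{h_i\})\le w(G-\{h_j\})=v_B<v_{C'}\qquad\text{for } i\le j.\qquad\Box$$

**Lemma 3** *Apart from its recursive calls, the call performs an expected number of at most $(q+2)\binom{m+q-1}{m}$ primitive operations.*

**Proof.** At the start of each iteration, $G-C$ is an $m$-element subset of $L$, and $|L|\le m+q-1$. The list only grows, and no basis repeats. Hence there are at most $\binom{m+q-1}{m}$ iterations.

Each iteration uses at most $m+1\le m+q$ primitive operations, and the loop is entered with probability $q/(m+q)$. Its expected cost is thus at most $q\binom{m+q-1}{m}$. At most two operations follow the loop. □

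(This count also covers the bookkeeping. Keep $G-C$ in the first $m$ cells of a global array, swap $h$ into cell $m$, and write out $L$ only if $r>m$. The overhead is then $O(1)$ per call and $O(m+q)$ per iteration. The analysis holds for any order of the array.)

Let $T_k(m)$ be the largest expected number of primitive operations, recursion included, of a call with $d+m$ constraints and hidden dimension at most $k$. Then $T_k(0)=0$, and for $m\ge1$ Lemmas 2 and 3 give

$$T_k(m)\le(q+2)\binom{m+q-1}{m}+T_k(m-1)+\frac1{m+q}\sum_{j=1}^kT_{k-j}(m). \tag{3.1}$$

## 4 Solving the Recurrence

**Lemma 4** *With $\lambda=1+1/q$, we have $T_k(m)\le(q+2)\,\lambda^k\binom{m+q}{m}$.*

**Proof.** We use induction on $k+m$, the case $m=0$ being trivial. For $m\ge1$, note that

$$\sum_{j=1}^k\lambda^{k-j}=q(\lambda^k-1)\qquad\text{and}\qquad\frac q{m+q}\binom{m+q}{m}=\binom{m+q-1}{m}.$$

So (3.1) and Pascal's identity yield

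$$\frac{T_k(m)}{q+2}\le\binom{m+q-1}{m}+\lambda^k\binom{m+q-1}{m-1}+(\lambda^k-1)\binom{m+q-1}{m}=\lambda^k\binom{m+q}{m}.\qquad\Box$$

The initial call therefore performs an expected number of at most

$$(q+2)\Big(1+\frac1q\Big)^d\binom{n+q}{q} \tag{4.1}$$

primitive operations. For $q=1$ this equals $3\cdot2^d(n+1)$.

For the subexponential bound, put $\ell=\ln(e+n/\sqrt d)\ge1$ and $q=\lceil\sqrt{d/\ell}\,\rceil$. Then $e(1+n/q)\le e\sqrt\ell\,e^{\ell}\le e^{\sqrt\ell+\ell}$. Using $\binom{n+q}{q}\le(e(1+n/q))^q$, and then $\ell\le\ln^+(n/\sqrt d)+2$, we get

$$\begin{aligned}\ln\left[\Big(1+\frac1q\Big)^d\binom{n+q}{q}\right]&\le\frac dq+q(\ell+\sqrt\ell)\ \le\ 2\sqrt{d\ell}+\sqrt d+2\ell\\ &\le2\sqrt{d\ln^+(n/\sqrt d)}+O(\sqrt d+\ln n).\end{aligned} \tag{4.2}$$

The factor $q+2$ and the cost $O(d^2)$ of a primitive operation are both $e^{O(\sqrt d)}$. Taking the better of the two choices of $q$, we have proved the theorem of Matoušek, Sharir and Welzl.

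**Theorem 5** *Given $n$ linear inequalities in $d$ variables, a randomized algorithm finds the lexicographically smallest nonnegative point satisfying them, or reports that there is none, with an expected number of at most*

$$\min\{O(d^2 2^d n),\ e^{2\sqrt{d\ln^+(n/\sqrt d)}+O(\sqrt d+\ln n)}\}$$

*arithmetic operations.* □

As in [MSW], this can be combined with Clarkson's algorithm [Cla]. That algorithm solves a feasible program with an expected number of $O(d^2n+d^4\sqrt n\log n+Sd^2\log n)$ operations, where $S$ is the expected cost of solving a program with $9d^2$ constraints. By Theorem 5, the last two terms are $O(Kn^{2/3})$ for some $K=e^{O(\sqrt{d\ln d})}$. Since $Kn^{2/3}\le n+K^3$, we obtain:

**Corollary 6** *For a feasible program, the same point can be found with an expected number of $O(d^2n+e^{O(\sqrt{d\ln d})})$ arithmetic operations.* □

## 5 Two Extensions

**LP-type problems.** An *LP-type problem* [ShW, MSW] consists of a finite set $H$ and a map $\varphi$ from its subsets to a linearly ordered set with least element $-\infty$. A set $G$ *violates* $h$ if $\varphi(G\cup\{h\})>\varphi(G)$. Two conditions are imposed for all $F\subseteq G\subseteq H$.

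- *Monotonicity:* $\varphi(F)\le\varphi(G)$.
- *Locality:* if $-\infty<\varphi(F)=\varphi(G)$, then $F$ violates every constraint that $G$ violates.

A *basis* is a set whose value exceeds $-\infty$ and the values of all its proper subsets. A *basis of $G$* is a basis $B\subseteq G$ with $\varphi(B)=\varphi(G)$. The *combinatorial dimension* $d$ is the largest size of a basis. The problem is *basis-regular* if, for every $d$-element basis $B$ and every $h$, all bases of $B\cup\{h\}$ have $d$ elements. A pivot now means the computation of a basis of $B\cup\{h\}$.

Consider only the $d$-element bases of a basis-regular problem, and put $v_B=\varphi(B)$. If $B$ solves $G$, add the elements of $G$ to $B$ one at a time. By locality the value never changes, so $B$ is a basis of $G$. By monotonicity, no basis in $G$ has a larger value. By regularity, a pivot on a violated constraint yields a $d$-element basis of larger value. Our count of primitive operations used nothing else from Lemma 1. Hence:

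**Theorem 7** *Suppose we are given a basis-regular LP-type problem of combinatorial dimension $d$ with $d+n$ constraints, where $d,n\ge1$, and an initial basis with $d$ elements. For every integer $q\ge1$,* `SOLVE_q` *finds a basis of $H$ with an expected number of violation tests and pivots bounded by* (4.1). *For a suitable $q$, this is at most $e^{2\sqrt{d\ln^+(n/\sqrt d)}+O(\sqrt d+\ln n)}$.* □

**The unmodified algorithm.** For $q=0$ the loop is never entered, and `SOLVE_0` is the procedure `SUBEX_lp` of [MSW]. We show that this procedure, too, can be analyzed without generating functions or case distinctions.

Lemma 2 holds unchanged for $q=0$. Let $f_k(m)$ be one plus the largest expected number of successful pivots in a call with $d+m$ constraints and hidden dimension at most $k$. The list has only $m$ entries, so we arrive at the recurrence of [MSW]:

$$f_k(0)=1,\qquad f_k(m)\le f_k(m-1)+\frac1m\sum_{j=1}^{\min\{k,m\}}f_{k-j}(m). \tag{5.1}$$

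The induction below is a real-variable form of their product bound. Inequality (5.2) replaces their estimates of its factors.

**Lemma 8** *For every integer $s\ge1$, we have $f_k(m)\le e^{5s}(1+1/s)^k\binom{m+s}{s}$.*

**Proof.** Put $t=s/(s+1)$ and $P(m)=\prod_{i=1}^m(1+s/i+2s^2/i^2)$. We show $f_k(m)\le t^{-k}P(m)$ by induction on $k+m$. This is clear for $m=0$. For $m\ge1$, let

$$y=\frac sm,\qquad z=1-t^m,\qquad F=\frac1m\sum_{j=1}^m(1-t^j).$$

Summing the geometric series gives $1=F+yz$. Averaging the inequalities $z\le1-t^{m+1}\le(1-t^j)+(1-t^{m+1-j})$ over $j$ gives $z\le2F$. Since also $z\le1$,

$$1\le F+y=F+y(F+yz)\le F(1+y+2y^2). \tag{5.2}$$

Thus $P(m-1)\le FP(m)$, and (5.1) yields

$$f_k(m)\le t^{-k}\big(P(m-1)+(1-F)P(m)\big)\le t^{-k}P(m).$$

Finally,

$$P(m)\le\prod_{i=1}^m\Big(1+\frac si\Big)\Big(1+\frac{2s^2}{i^2}\Big)\le\binom{m+s}{s}\exp\int_0^\infty\ln\Big(1+\frac{2s^2}{x^2}\Big)\,dx,$$

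and the integral equals $\sqrt2\,\pi s<5s$. □

After a test that finds no violation, the next test, if any, is made by a call with a larger set $G$. So at most $n$ tests occur in a row, and the expected number of primitive operations is at most $(n+1)f_d(n)$. We bound this by Lemma 8 and (4.2), with $s=\lceil\sqrt{d/\ell}\,\rceil\le\sqrt d+1$.

The bound linear in $n$ is obtained as in [ShW]. For $q=0$, Lemma 2 gives $T_k(m)\le2+T_k(m-1)+\frac1m\sum_{j=1}^kT_{k-j}(m)$, and $T_k(m)\le2^{k+1}m$ follows by induction. We conclude:

**Theorem 9** *The bound of Theorem 5 and the subexponential bound of Theorem 7 also hold, under the same assumptions, for the unmodified algorithm* `SOLVE_0`. □

## 6 Discussion

The difficulty in (5.1) comes from small $m$, where the coefficient $1/m$ is large. Only the truncation of the sum at $j=m$ keeps the solution subexponential; without it, the solution at $m=1$ would already be $2^k$. An analysis of (5.1) must therefore keep track of the truncation. In (3.1) the coefficient is always below $1/q$, and no truncation is needed. The cost of the extra candidates is cancelled exactly by the term $-1$ of the geometric sum in Lemma 4.

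We have not improved the leading term of the exponent in (1.1). Nor have we revisited the lower bound that [MSW] prove for their recurrence.
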